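\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xcolor}
\definecolor{grey}{rgb}{0.9,0.9,0.9}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cd}{cd}

\title{Tannenbaum's gain margin in several loops\\ meets preemptive scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Periodic control cannot remove the limitation that a simple zero at infinity places on the gain margin of a single loop. This paper asks what becomes of that limitation when each of several loops has its own unknown constant gain. We prove a lower bound on the convergence rate of every linear time-varying controller. The bound is computed by a linear program from the gain ranges, the delays, and the moduli of the poles that become uncontrollable when sets of loops are opened. Under a rank condition at infinity, which covers state feedback, periodic controllers approach the bound for generic plants and for all plants with two loops. They also do so for any number of loops with a common margin and delay, when the nonzero poles are simple, and the optimal margin then has a closed form. For every plant satisfying the rank condition, the bound is the exact limit of the best rate at which many copies can be controlled together. The constructions treat loops as processors and unstable modes as jobs, although with three loops it can pay to mix the jobs. In contrast with the single loop, periodic control can be strictly better than time-invariant control even under state feedback.
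\end{abstract}

\section{Introduction}

The gain margin problem, posed and solved by Tannenbaum \cite{T}, asks for the widest range of an unknown constant gain that one controller can tolerate. Periodic controllers can widen this range by removing the effect of finite non-minimum phase zeros \cite{KPT,FG}. Wu, Chen, Jovanovi\'c and Georgiou \cite{W} interpret the best rate of quadratic optimization as a gain margin, and show that periodic control gains nothing against a simple zero at infinity. They also study splitting methods, which have two independent uncertain elements, but only with time-invariant schemes. Our question joins these two parts of their paper: \emph{what can periodic control achieve when several gains are independently uncertain?}

Independent gains are the usual setting for multiloop margins \cite{SA}. They lead to real $\mu$-synthesis, where even the analysis problem is NP-hard in general \cite{BYDM}. The multivariable interpolation argument in \cite{W}, which follows \cite{CT}, needs one gain common to all channels. The closest exact results known to us are in networked control, where channels are noisy or dynamically uncertain. There, a total capacity above the entropy of the plant suffices if capacity can be allocated freely among the channels \cite{QGC}. A majorization condition is exact if the capacities are fixed but an encoder and a decoder may surround the channels \cite{CWQ}. Neither freedom is present here, since the ranges are prescribed and the gains sit at the actuators.

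Our starting point is that a loop with a constant gain multiplies any number sent through it by that gain. Repeated use evaluates a Chebyshev polynomial in the gain, which can cancel the growth of one unstable mode. Each loop is thus a processor, and each mode is a job. The resulting limitations are stronger than majorization. They also explain why periodic control helps: at full load, a time-invariant controller cannot divide a job between processors.

Section~\ref{sec:problem} states the problem, and Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:programs} develops the periodic controllers. Section~\ref{sec:exact} gives exact margins and the comparison with time-invariant control. Section~\ref{sec:mixing} shows that, when modes are mixed, the bound is sharp for many copies of any plant in our class. The epilogue records what remains open.

\subsection*{Notation and Preliminaries}
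We write $[m]=\{1,\dots,m\}$, $a_+=\max\{a,0\}$ and $\log^+a=\log\max\{a,1\}$. The open unit disc is $\mathbb D$. Lists of poles include multiplicities. For $j\in[m]$, let $K_j=[\mu_j,\ell_j]$ with $0<\mu_j<\ell_j$, and put
\[
K=K_1\times\dots\times K_m,\qquad
g_j=\frac{\sqrt{\ell_j/\mu_j}-1}{\sqrt{\ell_j/\mu_j}+1},\qquad c_j=\log\frac1{g_j}.
\]
The Chebyshev polynomial of degree $d$, transplanted to $K_j$, is $T_{j,d}$. It satisfies $|T_{j,d}|\le1$ on $K_j$ and $|T_{j,d}(0)|=\cosh(dc_j)$.

\section{The multiloop gain margin problem}\label{sec:problem}

Consider the real plant
\begin{equation}\label{eq:plant}
x[t+1]=Ax[t]+\sum_{j=1}^m k_jb_ju_j[t],\qquad y[t]=Cx[t],\qquad x[t]\in\R^\nu,
\end{equation}
where $B=[b_1\ \cdots\ b_m]$ and $(A,B,C)$ is a minimal realization of $P(z)$. Let column $j$ of $P$ vanish at infinity to order $\tau_j\ge1$, the \emph{delay} of loop $j$. We assume throughout that
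\begin{equation}\label{eq:rank}
P(z)\diag(z^{\tau_1},\dots,z^{\tau_m})\ \text{ has full column rank at }z=\infty .
\end{equation}
This holds when $CB$ is injective, for instance under state feedback with independent $b_j$. It persists when known delays are inserted at the inputs. Finite zeros are unrestricted.

A causal linear controller has the form $u[t]=\sum_{t'=0}^tD[t,t']y[t']$. It gives $x[t]=\Phi_t(k)x[0]$, and its \emph{rate} is
\[
\limsup_{t\to\infty}\ \max_{k\in K}\|\Phi_t(k)\|^{1/t}.
\]

\noindent\colorbox{grey}{\begin{minipage}{.97\textwidth}
\emph{Multiloop gain margin optimization:} Find the infimum $\rho_1$ of the rate over all causal linear controllers. In particular, find the boxes $K$ for which $\rho_1<1$.
\end{minipage}}
\medskip

We write $\rho_N$ for the same infimum when one controller acts on $N$ copies of \eqref{eq:plant}. The copies share the gain vector $k$ and have arbitrary initial states.

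\subsection{Capacities and demands}

Suppose that $m=\tau_1=1$ and that there is no finite non-minimum phase zero. Then stabilization is possible exactly when $\sum_p\log^+|p|<c_1$, the sum running over the poles, for time-invariant and periodic controllers alike \cite{T,W}. Accordingly, we call $c_j$ the \emph{capacity} of loop $j$. For a target rate $\gamma>0$, define the \emph{speed} of a loop and the \emph{demand} of a pole by
\[
s_j=c_j/\tau_j,\qquad h(p)=\log^+(|p|/\gamma).
\]

Let $\cR_j$ be the smallest $A$-invariant subspace containing $b_j$. For $S\subseteq[m]$, let $\cP_S$ list the eigenvalues of $A$ on $\R^\nu/\sum_{j\notin S}\cR_j$. These are the poles that become uncontrollable when the loops in $S$ are opened. The list grows with $S$, and $\cP_\emptyset$ is empty. Put
\begin{equation}\label{eq:Delta}
\Delta_S(\sigma)=\sum_{j\in S}\tau_j(s_j-\sigma)_+-\sum_{p\in\cP_S}(h(p)-\sigma)_+,\qquad \sigma\ge0.
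\end{equation}

\begin{definition}
The rate $\gamma$ is \emph{admissible} if there are continuous convex functions $\phi_S\colon[0,\infty)\to[0,\infty)$, with $\phi_\emptyset=0$, such that
\begin{equation}\label{eq:adm}
\phi_S-\phi_{S'}\le\Delta_S-\Delta_{S'}\qquad\text{whenever }S'\subseteq S\subseteq[m].
\end{equation}
The infimum of the admissible rates is denoted by $\rho_\star$.
\end{definition}

One may think of $\phi_S$ as the capacity that the loops in $S$ have to spare. Taking $S'=\emptyset$ gives $0\le\phi_S\le\Delta_S$. Thus the demands of $\cP_S$ must be weakly majorized by the speeds in $S$, with $s_j$ counted $\tau_j$ times. In particular, with $s=\max_js_j$,
\begin{equation}\label{eq:top}
h(p)\le s\ \text{ for every pole},\qquad \phi_S=\Delta_S=0\ \text{ on }[s,\infty).
\end{equation}
We will see that convexity imposes further conditions.

\begin{remark}
It suffices to impose the conditions at the points $0,s_1,\dots,s_m$. Indeed, the right side of \eqref{eq:adm} is concave between consecutive points, so linear interpolation preserves \eqref{eq:adm}. It is also concave and piecewise linear in $\log\gamma$. Hence $\log\rho_\star$ is the value of a finite linear program, of size exponential in $m$. The largest convex minorant of a single function like \eqref{eq:Delta} is familiar from martingale transport, where it describes the shadow of one measure in another \cite{BHN}.\hfill$\Diamond$
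\end{remark}

\section{Limitation of linear control}\label{sec:lower}

Causality bounds the degree of the closed-loop characteristic polynomial in the gains. Opening loops forces known factors into that polynomial. We compare these two facts by opening one loop at a time.

\begin{theorem}\label{thm:lower}
For every $N\ge1$, we have $\rho_N\ge\rho_\star$.
\end{theorem}

\begin{proof}
Let $\gamma$ exceed the rate of a controller for $N$ copies. We show that $\gamma$ is admissible. For all large $n$, we have $\|\Phi_n\|\le\gamma^n$ on $K$. Put
\[
F(w,k)=\det\bigl(I-w\gamma^{-n}\Phi_n(k)\bigr).
\]

\emph{Degrees.} Stack the inputs at times $0,\dots,n-1$ in a vector $\mathbf u$, and let $\mathbf K$ be the diagonal matrix of their gains. With $\mathbf A=I_N\otimes A$, there are matrices $E_1,E_2,\Lambda$, independent of $k$, such that
\[
\mathbf u=E_2x[0]+\Lambda\mathbf K\mathbf u,\qquad
\Phi_n=\mathbf A^n+E_1\mathbf K(I-\Lambda\mathbf K)^{-1}E_2 .
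\]
The matrix $\Lambda$ connects an input of loop $j$ at time $t$ only to inputs at times at least $t+\tau_j$. Expanding the inverse, every monomial $k^\alpha$ in $\Phi_n$ therefore satisfies $\langle\tau,\alpha\rangle\le n+\bar\tau$, where $\bar\tau=\max_j\tau_j$. Also $\det(I-\Lambda\mathbf K)=1$, so
\[
\det(I-w\Phi_n)=\det\begin{bmatrix}I-w\mathbf A^n&-wE_1\mathbf K\\-E_2&I-\Lambda\mathbf K\end{bmatrix}.
\]
Here $k_j$ occurs affinely in $Nn$ columns. Thus every monomial $w^lk^\alpha$ in $F$ satisfies
\begin{equation}\label{eq:deg}
l\le N\nu,\qquad \alpha_j\le Nn,\qquad\langle\tau,\alpha\rangle\le l(n+\bar\tau).
\end{equation}

\emph{Factors.} Set $k_j=0$ for $j\in S$. Then $\Phi_n-\mathbf A^n$ takes values in the $N$ copies of the invariant subspace $\sum_{j\notin S}\cR_j$. Consequently
\begin{equation}\label{eq:factor}
F|_{k_S=0}=F_S\prod_{p\in\cP_S}\bigl(1-(p/\gamma)^nw\bigr)^N,
\end{equation}
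where $F_S$ is a polynomial in $w$ and the remaining gains, equal to $1$ at $w=0$.

\emph{A family of norms.} For $f=\sum a_{l,\alpha}w^l\prod_jT_{j,\alpha_j}(k_j)$ and $\sigma\ge0$, define
\[
\|f\|_\sigma=\max_{l,\alpha}|a_{l,\alpha}|\,e^{\sigma(\langle\tau,\alpha\rangle-nl)},\qquad
\phi_S^{(n)}(\sigma)=\frac1{Nn}\log\|F_S\|_\sigma .
\]
Each $\phi_S^{(n)}$ is a maximum of affine functions whose slopes are bounded uniformly in $n$. It is nonnegative, because $F_S$ has $a_{0,0}=1$. The coefficient of $w^l$ in $F$ is bounded by $2^{N\nu}$ on $K$, so its Chebyshev coefficients are bounded by $2^{m+N\nu}$. Their indices obey \eqref{eq:deg}. It follows that $\phi^{(n)}_\emptyset(\sigma)\to0$.

If $f$ has degree at most $Nn$ in $k_j$, then $|T_{j,d}(0)|\le e^{dc_j}$ gives
\begin{equation}\label{eq:open}
\bigl\|f|_{k_j=0}\bigr\|_\sigma\le(Nn+1)\,e^{Nn(c_j-\tau_j\sigma)_+}\|f\|_\sigma .
\end{equation}
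Next, let $\tilde f=(1-qw)f$ have degree at most $N\nu$ in $w$, with $q\neq0$. The coefficients in $w$ satisfy
\[
f_l=\sum_{i\le l}q^{l-i}\tilde f_i=-\sum_{i>l}q^{l-i}\tilde f_i .
\]
Use the first formula if $|q|\le e^{n\sigma}$, and the second otherwise. For $q=(p/\gamma)^n$ this yields
\begin{equation}\label{eq:divide}
\|f\|_\sigma\le N\nu\,e^{-n(h(p)-\sigma)_+}\|\tilde f\|_\sigma ,
\end{equation}
which is trivial for $p=0$.

By \eqref{eq:factor}, we pass from $F_{S\setminus j}$ to $F_S$ by setting $k_j=0$ and dividing out the factors belonging to $\cP_S\setminus\cP_{S\setminus j}$. Hence \eqref{eq:open} and \eqref{eq:divide} give
\[
\phi^{(n)}_S\le\phi^{(n)}_{S\setminus j}+\Delta_S-\Delta_{S\setminus j}+O(n^{-1}\log n).
\]
The functions $\phi_S=\limsup_n\phi_S^{(n)}$ are finite, Lipschitz, convex and nonnegative. They satisfy \eqref{eq:adm} and $\phi_\emptyset=0$.
\end{proof}

\section{Periodic control: loops as processors}\label{sec:programs}

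Suppose that the controller knows $x[0]$. It can subtract the free response from $y$ and apply a causal left inverse of the matrix in \eqref{eq:rank}. Over a finite horizon, stability of this inverse is immaterial. The controller thereby obtains $k_ju_j[t]$ at time $t+\tau_j$.

We divide the input times of loop $j$ into their $\tau_j$ residue classes, called \emph{lanes of type $j$}. A \emph{run} on such a lane takes a known seed $a$ and, by feeding each product back, returns the \emph{results} $k_ja,\dots,k_j^da$. We allot $(d+1)\tau_j$ time steps to the run, which includes waiting for the residue class.

\subsection{Programs and loads}

An \emph{arrangement} is a finite-dimensional real space $V$ with subspaces $\cR_1(V),\dots,\cR_m(V)$. Direct sums and quotients inherit these subspaces by taking sums and images.

A \emph{program} of length $n$ on $V$ receives $\xi\in V$ and performs a fixed timetable of runs within $n$ steps, one at a time on each lane. Every seed is a fixed linear function of $\xi$ and of the results of completed runs. The output is
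\begin{equation}\label{eq:program}
\Psi(k)\xi=\xi+\sum_{\text{results }\zeta}\zeta\,v_\zeta ,
\end{equation}
where the fixed vector $v_\zeta$ lies in $\cR_j(V)$ if $\zeta$ comes from a lane of type $j$.

Write $V[h]$ for an arrangement with demand $h\in\R$. A \emph{load} is a finite direct sum $\bigoplus_iV_i[h_i]$, and $H$ denotes the operator equal to $h_i$ on $V_i$.

\begin{definition}
A set of lanes \emph{serves} a load if $\limsup_n\beta_n^{1/n}\le1$, where $\beta_n$ is the infimum of $\max_K\|\Psi e^{nH}\|$ over the programs of length $n$ on those lanes.
\end{definition}

Programs can be run in series. They can also be conjugated by $e^{nH}$, which preserves every $\cR_j(V)$. Therefore, for two demand vectors on the same summands and programs of lengths $n_1,n_2$,
\begin{equation}\label{eq:series}
\Psi_2e^{n_2H_2}\,\Psi_1e^{n_1H_1}=\Psi e^{n_1H_1+n_2H_2},
\end{equation}
where $\Psi$ is a program of length $n_1+n_2$. In particular, $\beta_n$ is submultiplicative and $\beta_n^{1/n}$ converges.

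\begin{lemma}\label{lem:rules}
The following rules hold.
\begin{enumerate}
\item[(a)] A load with nonpositive demands needs no lanes. Loads served by disjoint sets of lanes can be served together.
\item[(b)] For fixed summands and lanes, the set of served demand vectors is convex and is closed under lowering demands.
\item[(c)] Let $v\in\cR_j(V_i)$ and $h_i\le s_j$. If the load with $V_i/\R v$ in place of $V_i$ is served, then one more lane of type $j$ suffices to serve the original load.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), use the empty program and parallel execution. Convexity follows from \eqref{eq:series}. Lowering demands multiplies $\Psi e^{nH}$ on the right by a bounded operator. This proves (b).

For (c), assume $v\ne0$, fix $\epsilon>0$, and take $n$ large. Choose a program $\Psi'$ for the quotient load with $\max_K\|\Psi'e^{nH}\|\le e^{\epsilon n}$. Run it on the class of $\xi$, lifting each of its vectors $v_\zeta$ to the corresponding subspace of $V$. Choose a linear functional $\lambda$ with $\lambda(v)=1$. Use the extra lane to add $(q(k_j)-1)\lambda(\xi)v$ to the output, where
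\[
q=T_{j,d}/T_{j,d}(0),\qquad d=\lfloor n/\tau_j\rfloor-1 .
\]
The combined program $\Psi$ acts as $q(k_j)$ on $\R v$ and induces $\Psi'$ on the quotient. On $K$ we have $|q(k_j)|e^{nh_i}\le2e^{2c_j}\le e^{\epsilon n}$. Thus $\Psi e^{nH}$ is block triangular, and both diagonal blocks have norm at most $e^{\epsilon n}$. Its $r$th power is $O(re^{\epsilon nr})$ as $r\to\infty$, uniformly on $K$. By \eqref{eq:series}, $\lim_r\beta_{nr}^{1/(nr)}\le e^\epsilon$.
\end{proof}

\subsection{From programs to controllers}

Let $V_\varrho$ be the real spectral subspace of $A$ for the poles of modulus $\varrho$. Each $\cR_j$ is the direct sum of its intersections with these subspaces. The \emph{load of the plant} is $\bigoplus_\varrho V_\varrho[\log^+(\varrho/\gamma)]$.

\begin{lemma}\label{lem:real}
Take $N$ copies of the load of the plant, and lower all demands by $\epsilon\ge0$. If $N\tau_j$ lanes of each type $j$ serve this load, then periodic controllers with finite memory achieve every rate above $\gamma e^\epsilon$ for $N$ copies.
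\end{lemma}

\begin{proof}
We use the notation of one copy; for several copies, the first and last stages below are performed on each. Take the period $n'=n+2\nu$.

During the first $\nu$ steps, apply no input and recover $x[0]$ by observability. During the next $n$ steps, run a program on $\xi=A^{n'}x[0]$. Every result of type $j$ is $k_j$ times a known number. Hence \eqref{eq:program} reads $\Psi\xi=\xi+\sum_jk_j\eta_j$, with known vectors $\eta_j\in\cR_j$. Choose the last $\nu$ values of $u_j$ so that
\[
\sum_{t=0}^{n'-1}A^{n'-1-t}b_ju_j[t]=\eta_j .
\]
This is possible because the earlier terms lie in $\cR_j$, which is spanned by $b_j,\dots,A^{\nu-1}b_j$. Then $x[n']=\Psi(k)A^{n'}x[0]$. Clear the memory and repeat.

All these operations are causal and linear in $y$, with coefficients independent of $k$. For the load of the plant, $\|e^{-nH}A^{n'}\|=O(n^\nu\gamma^n)$. The claim follows on taking $n$ large.
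\end{proof}

Since the memory is cleared in each period, this rate holds for the entire closed-loop state. A rate below one therefore gives internal exponential stability.

\section{Periodic control: exact margins}\label{sec:exact}

We call the plant \emph{modal} if each $V_\varrho$ with $\varrho>0$ has a basis such that every $\cR_j\cap V_\varrho$ is spanned by part of that basis. This always holds for $m\le2$. It also holds if each nonzero pole has a single Jordan block, since the invariant subspaces of each primary component then form a chain.

The basis vectors $e_i$ are the \emph{modes}. Mode $i$ has a demand $h_i$ and a nonempty set $S_i=\{j:e_i\in\cR_j\}$ of loops that reach it. The nonzero poles in $\cP_S$ correspond to the modes with $S_i\subseteq S$. A \emph{schedule} is an array $\theta_{ij}\ge0$, supported on $j\in S_i$, with
\begin{equation}\label{eq:schedule}
\sum_j\theta_{ij}\le1,\qquad\sum_i\theta_{ij}\le\tau_j,\qquad\sum_j\theta_{ij}s_j\ge h_i .
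\end{equation}
These are the constraints of Lawler and Labetoulle for preemptive scheduling \cite{LL}.

\begin{lemma}\label{lem:schedule}
If a modal plant has a schedule at rate $\gamma$, then $\rho_1\le\gamma$.
\end{lemma}

\begin{proof}
The first two constraints define a bipartite assignment polytope, whose vertices have entries $0$ or $1$. At a vertex, each mode is idle or has a lane to itself. Rules (a) and (c) then serve the demands $\sum_j\theta_{ij}s_j$. Now apply rule (b) and Lemma~\ref{lem:real}.
\end{proof}

\subsection{Two speeds and a common margin}

\begin{theorem}\label{thm:two}
Let the plant be modal. Suppose that the loops in a possibly empty set $Z$ have speed $s'$ and the others have speed $s$, where $0<s'<s$. Then $\rho_1=\rho_\star$. This number is the infimum of the rates for which $h(p)\le s$ for every pole and
\begin{equation}\label{eq:two}
\sum_{p\in\cP_S}h(p)+\frac{s}{s-s'}\sum_{p\in\cP_{S\cup Z}\setminus\cP_S}(h(p)-s')_+\le\sum_{j\in S}c_j
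\qquad\text{for all }S\subseteq[m].
\end{equation}
In particular, this determines $\rho_1$ for every plant with two loops that satisfies \eqref{eq:rank}.
\end{theorem}

\begin{proof}
Suppose that $\gamma$ is admissible. By \eqref{eq:top}, $h(p)\le s$ and $\phi_S(s)=0$. Convexity gives $\phi_S(s')\le(1-s'/s)\Delta_S(0)$. The loops in $Z$ contribute nothing to \eqref{eq:Delta} at $s'$, so
\[
0\le\phi_{S\cup Z}(s')\le(1-s'/s)\Delta_S(0)-\sum_{p\in\cP_{S\cup Z}\setminus\cP_S}(h(p)-s')_+ .
\]
This is \eqref{eq:two}.

Conversely, assume the stated inequalities. Split $h_i=h_i'+h_i''$, where $h_i'=s(h_i-s')_+/(s-s')$. Then $h_i''\ge0$ and $h_i'/s+h_i''/s'\le1$. We wish to ship the amount $h_i'$ to loops in $S_i\setminus Z$ and the amount $h_i''$ to loops in $S_i$, with loop $j$ receiving at most $c_j$. By the supply--demand theorem \cite{G}, this is possible exactly when, for each $S$, the amounts confined to $S$ total at most $\sum_{j\in S}c_j$. That condition is \eqref{eq:two}. Dividing each shipment to loop $j$ by $s_j$ gives a schedule. Lemma~\ref{lem:schedule} and Theorem~\ref{thm:lower} complete the proof.
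\end{proof}

Condition \eqref{eq:two} is stronger than majorization. For example, take unit delays and capacities $2$ and $1$. Let one mode have demand $1$ and be reached only by the first loop. Let another have demand $2$ and be reached by both. Every $\Delta_S$ is nonnegative, but \eqref{eq:two} with $S=\{1\}$ reads $3\le2$.

\begin{corollary}\label{cor:common}
Let the plant be modal, with $g_j=g$ and $\tau_j=\tau$ for all $j$. A periodic controller stabilizes it for all $k\in K$ if and only if
\begin{equation}\label{eq:common}
g\max_p|p|^\tau<1\qquad\text{and}\qquad
g^{|S|}\prod_{p\in\cP_S}\max\{1,|p|\}<1\quad\text{for all }S\ne\emptyset .
\end{equation}
If \eqref{eq:common} fails, no causal linear controller has rate below one.
\end{corollary}

\begin{proof}
Take $Z=\emptyset$. The conditions of Theorem~\ref{thm:two} hold for some $\gamma<1$ exactly when they hold strictly at $\gamma=1$, apart from the trivial one for $S=\emptyset$.
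\end{proof}

\subsection{Arbitrary speeds}

\begin{theorem}\label{thm:laminar}
Let the plant be modal, and suppose that any two of the sets $S_i$ are nested or disjoint. Then $\rho_1=\rho_\star$ for all gain ranges and delays.
\end{theorem}

\begin{proof}
See Appendix~A.
\end{proof}

For a generic plant, each input alone reaches all nonzero poles, so every $S_i$ equals $[m]$. We may then take $\phi_S=\Delta_S$ for proper subsets $S$, and $\phi_{[m]}=0$. Thus $\rho_1$ is the infimum of the rates at which $\Delta_{[m]}\ge0$. This is the majorization condition for scheduling on processors of different speeds \cite{GS}.

\subsection{Limitation of controllers with a fixed period}

Our controllers have periods that grow as the optimum is approached. The next result shows that this can be unavoidable. Here the rate of a finite-dimensional $n$-periodic controller refers to the entire closed loop: it is the $n$th root of the largest spectral radius on $K$ of the transition matrix over one period. Time-invariant controllers have $n=1$.

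\begin{theorem}\label{thm:fixed}
Suppose that $\sum_ph(p)=\sum_jc_j$ at rate $\gamma$. If finite-dimensional controllers of one fixed period, and of arbitrary orders, have rates tending to $\gamma$, then the poles can be partitioned into $m$ groups whose total demands are $c_1,\dots,c_m$.
\end{theorem}

\begin{proof}
See Appendix~B.
\end{proof}

For example, let $A$ be $a$ times the cyclic permutation matrix of order three. Take $b_1=e_1$, $b_2=e_2$, $C=I$ and $K=[1,9]^2$, so that $g=1/2$. Theorem~\ref{thm:two} gives $\rho_1=a/2^{2/3}$. At $a=2^{2/3}$ and $\gamma=1$, the three equal demands exhaust the two equal capacities, but cannot be partitioned between them. The infimum of the time-invariant rates therefore exceeds one. Both infima are proportional to $a$. Hence, for $a$ slightly below $2^{2/3}$, a periodic controller stabilizes the whole family and no time-invariant controller does. This plant has unit delays and no finite zeros, so the conclusion of \cite[Proposition 2]{W} does not extend to two independent gains.

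\section{Periodic control: mixing the modes}\label{sec:mixing}

\subsection{An example with three loops}

A schedule gives each lane one mode at a time. Rule (c) also permits a lane to work on a combination of modes, and this can be strictly better. For $a>1$, take $C=I$ and
\[
A=\diag(a^4,-a^4,a^3),\qquad
B=\begin{bmatrix}1&1&0\\0&1&1\\1&0&0\end{bmatrix},\qquad
(g_1,g_2,g_3)=(a^{-6},a^{-4},a^{-2}).
\]
Then $S_1=\{1,2\}$, $S_2=\{2,3\}$ and $S_3=\{1\}$. In units of $\log a$, the speeds are $(6,4,2)$ and the demands at $\gamma=1$ are $(4,4,3)$.

In a schedule at $\gamma=a^\epsilon$, with $0\le\epsilon\le1$, mode 2 leaves at most a fraction $\epsilon/2$ of loop 2 unused. Modes 1 and 3 then require $7-2\epsilon\le6+2\epsilon$. Thus there is no schedule for $\gamma<a^{1/4}$.

Instead, apply rule (c) at $\gamma=1$ to $v=e_1+e_2$ and loop 2. The quotient of the span of $e_1,e_2$ by $\R v$ is a line reached by both loop 1 and loop 3. Half the time on each supplies its demand $4$. The other half of loop 1 supplies mode 3. Hence $\rho_1\le1$.

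Conversely, admissibility gives $\phi_{\{1\}}(2)\le\frac23(6-h_3)$. Condition \eqref{eq:adm} at $\sigma=2$ then gives $h_1+h_2+\frac23h_3\le10$, which fails for $\gamma<1$. Therefore $\rho_1=\rho_\star=1$.

\subsection{Many copies of an arbitrary plant}

When modes of different copies can be mixed, no assumption on the subspaces $\cR_j$ or on the speeds is needed.

\begin{theorem}\label{thm:bank}
For every plant satisfying \eqref{eq:rank}, we have $\lim_{N\to\infty}\rho_N=\rho_\star$. The limit is approached by periodic controllers with finite memory.
\end{theorem}

For an arrangement $Y$, put $\cd_SY=\dim\bigl(Y/\sum_{j\notin S}\cR_j(Y)\bigr)$. We use Rado's theorem \cite{R} in the following form: the span $U$ of generic vectors, $L_j$ of them from each $\cR_j(Y)$, has codimension $\max_{S\subseteq[m]}(\cd_SY-\sum_{j\in S}L_j)$. Applying it in each of the finitely many quotients that define $\cd_S$, we obtain one choice of $U$ with
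\begin{equation}\label{eq:rado}
\cd_S(Y/U)=\max_{S'\subseteq S}\Bigl(\cd_{S'}Y-\sum_{j\in S'}L_j\Bigr)\qquad\text{for all }S.
\end{equation}

The construction resembles the divisible sandpile \cite{LP}, with vector spaces in place of mass. Loads sit on a grid of speeds. Each loop absorbs a generic subspace at its own site, and the quotient spreads to the two neighbouring sites. Admissibility prevents anything from passing the fastest loop.

\begin{proof}[Proof of Theorem~\ref{thm:bank}]
Fix an admissible $\gamma$ and $\delta>0$. By Theorem~\ref{thm:lower}, it suffices to show that $\rho_N\le\gamma e^{4\delta}$ for all large $N$.

\emph{Rounding.} Round speeds up and demands down to multiples of $\delta$. Let $q\delta$ be the largest rounded speed, and let $J_i$ be the set of loops with rounded speed $i\delta$. Let $W_i$ be the sum of the spectral subspaces with rounded demand $i\delta$. By \eqref{eq:top}, only $W_0,\dots,W_q$ occur.

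Form $\widetilde\Delta_S$ from the rounded data as in \eqref{eq:Delta}, and put
\[
\psi_S(i)=\bigl(\widetilde\Delta_S(i\delta)-\phi_S(i\delta)\bigr)/\delta .
\]
Rounding preserves \eqref{eq:adm}. Hence $\psi_S$ is nonnegative and nondecreasing in $S$, and it vanishes for $i\ge q$. Taking second differences and using convexity of $\phi_S$, we get for $i\ge1$
\begin{equation}\label{eq:super}
\cd_SW_i-\sum_{j\in S\cap J_i}\tau_j+\psi_S(i-1)+\psi_S(i+1)\le2\psi_S(i).
\end{equation}

\emph{Absorbing and spreading.} Define arrangements $O_i^t$, starting from $O_i^0=0$ and keeping $O_0^t=O_{q+1}^t=0$. For $1\le i\le q$, let
\[
Y_i^{t+1}=W_i^{\oplus2^t}\oplus O^t_{i-1}\oplus O^t_{i+1},\qquad O_i^{t+1}=Y_i^{t+1}/U_i^{t+1}.
\]
Here $U_i^{t+1}$ is spanned by $2^t\tau_j$ generic vectors from $\cR_j(Y_i^{t+1})$ for each $j\in J_i$. We claim that $\cd_SO_i^t\le2^t\psi_S(i)$. This holds at $t=0$. If it holds at $t$, then \eqref{eq:rado} and \eqref{eq:super} give
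\[
\cd_SO_i^{t+1}\le\max_{S'\subseteq S}2^{t+1}\psi_{S'}(i)=2^{t+1}\psi_S(i).
\]
Since $\cd_{[m]}$ is the dimension, it follows that $O_q^t=0$ for every $t$.

\emph{Assigning demands.} Fix a horizon $M$. Put $d^t(0)=-\delta$ and $d^t(q)=(q-1)\delta$. For $0<i<q$, define backwards in $t$
\[
d^M(i)=-\delta,\qquad d^t(i)=\tfrac12\bigl(d^{t+1}(i-1)+d^{t+1}(i+1)\bigr).
\]
By induction, $d^t(i)\le(i-1)\delta$, which is less than $s_j$ for $j\in J_i$. Moreover, $d^t(i)\to(i-1)\delta$ as $M-t\to\infty$, because a simple random walk eventually reaches $0$ or $q$.

We claim that $(M-t)2^{M-1}\tau_j$ lanes of each type $j$ serve the load
\begin{equation}\label{eq:loadt}
\bigoplus_{i=1}^{q}\Bigl((O_i^t)^{\oplus2^{M-t}}[d^t(i)]\ \oplus\bigoplus_{t'=t+1}^{M}W_i^{\oplus2^{M-1}}[d^{t'}(i)]\Bigr).
\end{equation}
For $t=M$, this follows from rule (a) and $O_q^M=0$. Assume it for $t+1$. By rule (c), we may replace each copy of $O_i^{t+1}$ by $Y_i^{t+1}$, at the same demand. This takes $2^{M-1}\tau_j$ further lanes of each type $j$, and provides the new copies of $W_i$ in \eqref{eq:loadt}.

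For $0<i<q$, it also provides two equal collections of copies of $O_i^t$, with demands $d^{t+1}(i-1)$ and $d^{t+1}(i+1)$. The first collection is missing when $i=1$, but its demand is negative, so rule (a) adds it at no cost. Interchanging the two collections gives an isomorphic load. Averaging the two demand vectors by rule (b) proves the claim for $t$.

\emph{Conclusion.} At $t=0$, the load \eqref{eq:loadt} contains $N_0=M2^{M-1}$ copies of each $W_i$, $i\ge1$, and uses $N_0\tau_j$ lanes of type $j$. Averaging over cyclic permutations of $t'$ gives every copy of $W_i$ the demand $M^{-1}\sum_{t'=1}^Md^{t'}(i)$. For large $M$, this is at least $(i-2)\delta$. The true demands in $W_i$ are less than $(i+1)\delta$. Thus $N_0$ copies of the load of the plant are served with demands $h(p)-3\delta$, the part $W_0$ being free.

For general $N$, serve as many blocks of $N_0$ copies as possible, and give the remaining copies the demand $-3\delta$. Averaging over cyclic permutations of the copies serves the demands $(1-N_0/N)h(p)-3\delta$. For large $N$, Lemma~\ref{lem:real} applies with $\epsilon=4\delta$.
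\end{proof}

\section{Epilogue}

With several independent gains, the obstruction at infinity is described by the linear program \eqref{eq:adm}. Its value bounds every linear controller and is exact in the limit of many copies. For a single copy we have proved exactness under the hypotheses of Theorem~\ref{thm:two} or Theorem~\ref{thm:laminar}; whether $\rho_1=\rho_\star$ always holds remains open. The lower bound does not use \eqref{eq:rank}, but the constructions do. Finally, these are statements about asymptotic rates for constant gains. The controllers can have very large transients, and we claim no useful tolerance to noise or unmodelled dynamics.

\section*{Appendix~A: Proof of Theorem~\ref{thm:laminar}}

Let $\gamma$ be admissible. By Lemma~\ref{lem:schedule} and Theorem~\ref{thm:lower}, it suffices to construct a schedule. Number the modes so that $S_i\subsetneq S_{i'}$ implies $i<i'$. Write $i\prec i'$ if $i<i'$ and $S_i\cap S_{i'}\ne\emptyset$. By hypothesis, this implies $S_i\subseteq S_{i'}$.

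Add two fictitious loops with unlimited time, one of speed $0$ and one of speed $\bar s>s=\max_js_j$. Each real loop initially has time $\tau_j$. Treat the modes in order. For mode $i$, lay the unused time of the loops in $S_i$ along the real line in order of speed, with the fictitious loops as the two ends. Slide a window of length one until its mean speed is $h_i$. Let $\theta_{ij}$ be the time that it takes from loop $j$. We must show that the loop of speed $\bar s$ is never used.

On $[0,\bar s]$, put
\[
\chi_i(\sigma)=\sum_j\theta_{ij}(s_j-\sigma)_+-(h_i-\sigma)_+ ,
\]
where the sum includes the fictitious loops. By Jensen's inequality, $\chi_i\ge0$. It vanishes at $\sigma$ unless the window contains speeds strictly on both sides of $\sigma$. In particular, it vanishes at $0$, at $\bar s$, and at $s_j$ whenever a loop $j\in S_i$ has time left after step $i$.

Call a set $I$ of modes \emph{initial} if $i\prec i'\in I$ implies $i\in I$. For such a set, put
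\[
S(I)=\bigcup_{i\in I}S_i,\qquad D_I=\Delta_{S(I)}-\phi_{S(I)}-\sum_{i\in I}\chi_i .
\]
This function is nonnegative at both endpoints. It is the sum of a concave function and
\[
\sum_{j\in S(I)}\Bigl(\tau_j-\sum_{i\in I}\theta_{ij}\Bigr)(s_j-\sigma)_+ .
\]

Suppose that the minimum of $D_I(\sigma)$ over all initial $I$ and all $\sigma$ is negative. Choose a smallest set $I$ attaining it, and then the largest minimizing $\sigma$. The function $D_I$ cannot be concave near this interior point. Hence $\sigma=s_j$ for some $j\in S(I)$ with $\sum_{i\in I}\theta_{ij}<\tau_j$.

Let $i$ be the last mode in $I$ with $j\in S_i$. Every earlier mode that can use loop $j$ belongs to $I$. Thus loop $j$ has time left after step $i$, and $\chi_i(\sigma)=0$. Also $I\setminus\{i\}$ is initial, since $i\prec i'$ implies $j\in S_{i'}$. By \eqref{eq:adm}, $\Delta_S-\phi_S$ is nondecreasing in $S$. Therefore $D_{I\setminus\{i\}}(\sigma)\le D_I(\sigma)$, contrary to the choice of $I$.

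Hence every $D_I$ is nonnegative. Taking all the modes and $\sigma=s$, we find from \eqref{eq:top} that $\chi_i(s)=0$ for every $i$. Since $h_i\le s$, no mode uses the loop of speed $\bar s$.\qed

\section*{Appendix~B: Proof of Theorem~\ref{thm:fixed}}

Let $n$ be the period, and put $c=\sum_jc_j$. We show that the closed-loop characteristic polynomials asymptotically factor, with one factor for each loop.

\emph{A deficit for polynomials.} The map
\[
k_j(z)=\frac{\mu_j(1+g_j)^2z}{(z-g_j)(1-g_jz)}
\]
takes $\mathbb D$ conformally onto the complement of $K_j$ in the Riemann sphere, and fixes $0$. Let $\omega$ be the image on $K$ of normalized Haar measure on the torus. For a nonzero polynomial $f$ of degree at most $n$ in each $k_j$, define the polynomial
\[
\widehat f(z)=f\bigl(k_1(z_1),\dots,k_m(z_m)\bigr)\prod_j\bigl[(z_j-g_j)(1-g_jz_j)\bigr]^n .
\]
The submean inequality for $\log|\widehat f|$ at the origin reads
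\begin{equation}\label{eq:deficit}
\cD(f):=nc+\int\log|f|\,d\omega-\log|f(0)|\ge0 .
\end{equation}
The integral is the logarithm of the Mahler measure of $\widehat f$. That measure is continuous on polynomials of bounded degree \cite{B}, and positive on the nonzero ones.

If $\cD(f)=0$, the maximum principle shows that $\log|\widehat f|$ equals its Poisson integral. Then $\widehat f$ has no zero in $\mathbb D^m$. Every zero of $f$ therefore has $k_j\in K_j$ for some $j$. On the smooth part of an irreducible component of $\{f=0\}$, a nonconstant coordinate is an open map, and so is real only on a closed nowhere dense set. Some coordinate must therefore be constant on each component. Thus $f$ is a product of polynomials in one variable.

Let $k^{(j)}$ denote $k$ with its $j$th entry replaced by zero, and put
\[
\Xi_f(k)=\frac{f(0)f(k)^{m-1}}{\prod_jf(k^{(j)})}.
\]
This equals $1$ for a product with $f(0)\ne0$. Neither $\Xi_f$ nor $\cD(f)$ changes when $f$ is rescaled, so we may normalize $\max|f|=1$ on $\prod_j[0,\ell_j]$. Compactness now gives
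\begin{equation}\label{eq:meas}
\cD(f)\to0\quad\Longrightarrow\quad\Xi_f\to1\ \text{ in $\omega$-measure}.
\end{equation}
It also bounds $\int\log|f|\,d\omega$ from below. We have $\log^+|\Xi_f(k)|\le-\sum_j\log|f(k^{(j)})|$ on $K$. Applying \eqref{eq:deficit} to each polynomial $k\mapsto f(k^{(j)})$, we obtain
\begin{equation}\label{eq:logplus}
\int\log^+|\Xi_f|\,d\omega\le m\cD(f)+O(1),
\end{equation}
with a constant depending only on $n$ and $K$.

\emph{Application to the controllers.} Let $M_r(k)$ be the transition matrices over one period for the given controllers. Choose $\gamma_r\to\gamma$ strictly above their rates, and put
\[
F_r(w,k)=\det\bigl(I-w\gamma_r^{-n}M_r(k)\bigr).
\]
The block determinant in Section~\ref{sec:lower}, with the controller state included, shows that $F_r$ has degree at most $n$ in each $k_j$. For $k\in K$, it has no zero with $|w|\le1$. At $k=0$, it is divisible by $\prod_p(1-(p/\gamma_r)^nw)$. Jensen's formula gives
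\[
\frac1{2\pi}\int_0^{2\pi}\cD\bigl(F_r(e^{i\theta},\cdot)\bigr)\,d\theta\le nc-n\sum_p\log^+\frac{|p|}{\gamma_r}\longrightarrow0 .
\]
By \eqref{eq:meas}, \eqref{eq:logplus} and Markov's inequality, we can choose points $\kappa_r\in K$ with the following property. The rational functions $\Xi_r(w)=\Xi_{F_r(w,\cdot)}(\kappa_r)$ tend to $1$ in measure on the unit circle, and the integrals of $\log^+|\Xi_r|$ over the circle stay bounded.

Let $\cB_{r,j}$ be the finite Blaschke product formed from the zeros of $F_r(\cdot,\kappa_r^{(j)})$ in $\mathbb D$. Jensen's formula and the one-variable case of \eqref{eq:deficit}, applied in $k_j$, give $|\cB_{r,j}(0)|\ge e^{-nc_j}$. Along a subsequence, $\cB_{r,j}$ converges locally uniformly to an analytic function $\cB_j$ with
\[
|\cB_j|\le1,\qquad|\cB_j(0)|\ge e^{-nc_j}.
\]

We finish with the classical Khinchin--Ostrowski argument. The rational function $(\Xi_r-1)\prod_j\cB_{r,j}$ has no pole in $\mathbb D$. The logarithm of its modulus is at most the Poisson integral of $\log|\Xi_r-1|$, which tends to $-\infty$ locally uniformly. Hence $\Xi_r\prod_j\cB_{r,j}$ converges locally uniformly to $\prod_j\cB_j$.

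For large $r$, these functions vanish at $(\gamma_r/p)^n$ for every pole with $|p|>\gamma$, counting multiplicity. Thus $\prod_j\cB_j$ vanishes at the points $(\gamma/p)^n$, with at least those multiplicities. Assign the poles to the factors that supply these zeros. By Schwarz's lemma, the poles assigned to $\cB_j$ satisfy
\[
e^{-nc_j}\le|\cB_j(0)|\le\prod_p e^{-nh(p)} .
\]
Their total demand is therefore at most $c_j$. Since all demands add up to $c$, equality holds for every $j$. Poles with zero demand may be assigned arbitrarily.\qed

\begin{thebibliography}{99}
\bibitem{T} A.~Tannenbaum, ``Feedback stabilization of linear dynamical plants with uncertainty in the gain factor,'' \emph{Int. J. Control}, vol.~32, pp.~1--16, 1980.
\bibitem{KPT} P.~P.~Khargonekar, K.~Poolla, and A.~Tannenbaum, ``Robust control of linear time-invariant plants using periodic compensation,'' \emph{IEEE Trans. Autom. Control}, vol.~30, pp.~1088--1096, 1985.
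\bibitem{FG} B.~A.~Francis and T.~T.~Georgiou, ``Stability theory for linear time-invariant plants with periodic digital controllers,'' \emph{IEEE Trans. Autom. Control}, vol.~33, pp.~820--832, 1988.
\bibitem{W} W.~Wu, J.~Chen, M.~R.~Jovanovi\'c, and T.~T.~Georgiou, ``Tannenbaum's gain-margin optimization meets Polyak's heavy-ball algorithm,'' arXiv:2409.19882, 2024.
\bibitem{SA} M.~G.~Safonov and M.~Athans, ``Gain and phase margin for multiloop LQG regulators,'' \emph{IEEE Trans. Autom. Control}, vol.~22, pp.~173--179, 1977.
\bibitem{BYDM} R.~D.~Braatz, P.~M.~Young, J.~C.~Doyle, and M.~Morari, ``Computational complexity of $\mu$ calculation,'' \emph{IEEE Trans. Autom. Control}, vol.~39, pp.~1000--1002, 1994.
\bibitem{CT} J.~C.~Cockburn and A.~Tannenbaum, ``Multivariable stability margin optimization: a spectral tangential interpolation approach,'' \emph{Int. J. Control}, vol.~63, 1996.
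\bibitem{QGC} L.~Qiu, G.~Gu, and W.~Chen, ``Stabilization of networked multi-input systems with channel resource allocation,'' \emph{IEEE Trans. Autom. Control}, vol.~58, pp.~554--568, 2013.
\bibitem{CWQ} W.~Chen, S.~Wang, and L.~Qiu, ``When MIMO control meets MIMO communication: A majorization condition for networked stabilizability,'' arXiv:1408.3500, 2014.
\bibitem{BHN} M.~Beiglb\"ock, D.~Hobson, and D.~Norgilas, ``The potential of the shadow measure,'' \emph{Electron. Commun. Probab.}, vol.~27, 2022.
\bibitem{LL} E.~L.~Lawler and J.~Labetoulle, ``On preemptive scheduling of unrelated parallel processors by linear programming,'' \emph{J. ACM}, vol.~25, pp.~612--619, 1978.
\bibitem{G} D.~Gale, ``A theorem on flows in networks,'' \emph{Pacific J. Math.}, vol.~7, pp.~1073--1082, 1957.
\bibitem{GS} T.~Gonzalez and S.~Sahni, ``Preemptive scheduling of uniform processor systems,'' \emph{J. ACM}, vol.~25, pp.~92--101, 1978.
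\bibitem{R} R.~Rado, ``A theorem on independence relations,'' \emph{Quart. J. Math.}, vol.~13, pp.~83--89, 1942.
\bibitem{LP} L.~Levine and Y.~Peres, ``Strong spherical asymptotics for rotor-router aggregation and the divisible sandpile,'' \emph{Potential Anal.}, vol.~30, pp.~1--27, 2009.
\bibitem{B} D.~W.~Boyd, ``Uniform approximation to Mahler's measure in several variables,'' \emph{Canad. Math. Bull.}, vol.~41, pp.~125--128, 1998.
\end{thebibliography}

\end{document}
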